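# Risk Minimization from Adaptively Collected Data: A Two-Sided Maximal Inequality for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for importance sampling (IS) weighted empirical risk minimization on contextual-bandit data rest on a maximal inequality of Bibaut et al. (2021). It requires a bracketing entropy bound and a deterministic bound on the weights in each round. We remove the first requirement and weaken the second. For any function class, each moment of the supremum of the IS weighted sequential empirical process is at most a universal constant times the same moment for a Rademacher process on independent data. Exploration is constrained only through sums of the smallest propensities, so the logging algorithm may choose when to explore, and the weights may be unbounded. Whenever forced exploration takes at most half of each round's probability, a non-adaptive design attains the bound on the expectation up to a universal constant, for every class and every environment. For regression, we obtain local Rademacher rates, which can be polynomially faster than bracketing rates. For deterministic policies with entropy exponent $p>2$, we improve the regret exponent from $1/p$ to the optimal $2/(2+p)$.

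## 1 Introduction

A contextual bandit algorithm produces observations that are dependent and whose actions are increasingly unbalanced. IS weights correct the imbalance, but they grow as exploration decays. Bibaut et al. (2021) controlled the resulting empirical process by chaining with brackets, and derived excess risk bounds for IS weighted empirical risk minimization (ISWERM). Their analysis has two limitations. Bracketing entropy can greatly overstate the size of a class, even a linear one. Also, each round is charged its worst possible weight, although an algorithm may produce large weights in only a few rounds whose positions are not known in advance.

This paper determines, up to a universal constant, how large the expected supremum of the process can be for any fixed class (Section 2). It is a Rademacher average over independent data. The upper bound holds under an exploration condition that ignores the order of the rounds, and the lower bound needs no adaptivity. We also sharpen the bracketing inequality for arbitrary predictable classes. We then derive excess risk bounds for ISWERM without entropy or convexity conditions (Section 3), and obtain better exponents for regression (Section 4) and policy learning (Section 5). All proofs are in the supplementary material.

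### 1.1 Setting

The data are $\bar O_T=(O_1,\dots,O_T)$, where $O_t=(X_t,A_t,Y_t)$ lies in a product $\mathcal O=\mathcal X\times\mathcal A\times\mathcal Y$ of standard Borel spaces. For a function $g(a\mid x)\ge0$, let $P_g$ be the measure with density $p_X(x)g(a\mid x)p_Y(y\mid x,a)$ with respect to $\lambda_{\mathcal X}\times\lambda_{\mathcal A}\times\lambda_{\mathcal Y}$. Given $\bar O_{t-1}$, the observation $O_t$ has law $P_{g_t}$. The logging policy $g_t$ is *predictable*, meaning that it is determined by $\bar O_{t-1}$.

Fix a reference $g^*\ge0$ such that $P^*:=P_{g^*}$ is finite. Where $g^*g_t>0$, set
$$w_t=g^*/g_t,\qquad q_t=g_t/g^*,$$
and set both to zero elsewhere.

We assume that suprema can be computed over countable subfamilies. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, with any other dependence shown as a subscript. Throughout, $\delta\in(0,1/e]$ and $L=\log(1/\delta)$.

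### 1.2 Importance Sampling Weighted Empirical Risk Minimization

Given a class $\mathcal F$ and a loss $\ell$, let $R^*(f)=P^*\ell(f,\cdot)$, and let $f_1$ minimize $R^*$ over $\mathcal F$. ISWERM returns
$$\hat f_T\in\arg\min_{f\in\mathcal F}\ \frac1T\sum_{t=1}^Tw_t(O_t)\,\ell(f,O_t).$$
Our two examples are regression, with $\ell(f,o)=(y-f(x,a))^2$, and policy learning, with $\ell(f,o)=yf(x,a)$ and $g^*\equiv1$.

### 1.3 Related Literature

**Learning with adaptive data.** The closest work is Bibaut et al. (2021). Zhan et al. (2024) obtain nearly minimax regret for policy classes with a finite Hamming entropy integral. For finite Natarajan dimension, Jin et al. (2022) use pessimism to dispense with uniform overlap, and Whitehouse et al. (2026) show that regret in a fixed environment is of smaller order than the minimax rate. Each of these results restricts the class through an entropy or a combinatorial dimension.

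**Sequential maximal inequalities.** Existing bounds use sequential brackets (van de Geer, 2000) or sequential covers (Rakhlin et al., 2015). Girard et al. (2026) give a bracketing bound localized by the realized variance. That bound and the one of Jin et al. depend on the data, so they complement ours. Yaroslavtsev (2019) compares quasi-left-continuous martingales through their total compensators. His comparison requires a UMD norm, which the supremum norm is not.

**Reductions to independent data.** Trading IS weights for rejection sampling is a known device (Casella and Robert, 1996; Zadrozny et al., 2003). Smoothed online learning uses rejection sampling to place an adaptive sample inside a larger iid sample, under a condition on each round and with at least logarithmic overhead (Haghtalab et al., 2024; Block and Polyanskiy, 2023). Our coupling is instead a truncated form of the soft local times of Popov and Teixeira (2015).

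## 2 A Two-Sided Maximal Inequality for IS Weighted Sequential Empirical Processes

**The process.** For each $f\in\mathcal F$, let $\xi_{1:T}(f)$ be a predictable sequence of functions on $\mathcal O$. Define
$$M_T(f)=\frac1T\sum_{t=1}^T\big\{w_t(O_t)\,\xi_t(f)(O_t)-P^*\xi_t(f)\big\}.$$
We call $\xi$ a *predictable contraction* of a fixed class $\mathcal H=\{h_f:f\in\mathcal F\}\subset L_1(P^*)$ if, pointwise and for all $t,f,f'$,
$$|\xi_t(f)|\le|h_f|,\qquad|\xi_t(f)-\xi_t(f')|\le|h_f-h_{f'}|.$$
The basic case is $\xi_t(f)=h_f$. Another is the doubly robust residual $(y-\hat\mu_t(x,a))f(x,a)$, where $\hat\mu_t$ is fitted on the past and $|y-\hat\mu_t|\le1$.

**Cumulative exploration.** Fix deterministic functions $\gamma_1,\dots,\gamma_T:\mathcal X\times\mathcal A\to(0,\infty)$ with $P^*(1/\gamma_s)<\infty$. Let $\gamma_T^{\rm avg}$ and $\gamma_T^{\max}$ be their pointwise average and maximum. Let $\mathcal E$ be the event that, for $P^*$-almost every $o$,
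$$\min_{S\subseteq[T],\,|S|=j}\ \sum_{t\in S}q_t(o)\ \ge\ \min_{S\subseteq[T],\,|S|=j}\ \sum_{s\in S}\frac1{\gamma_s(o)}\qquad\text{for all }j\in[T].\tag{1}$$

**Assumption 1.** The event $\mathcal E$ has probability one.

**Remark 1 (What the assumption allows).** Bibaut et al. assume $g^*\le\gamma_tg_t$ in every round, with scalar $\gamma_t$. This implies (1). Here are two further cases, both with $g_t>0$.

* Suppose $w_t(o)\le\gamma$ except in at most $\tau$ rounds, where $w_t(o)\le\Gamma$ for some $\Gamma\ge\gamma$. The algorithm may pick these rounds adaptively and separately for each context and action. Then (1) holds with $\gamma_T^{\rm avg}\le\gamma+\tau\Gamma/T$, while the best round-by-round bound can be $\Gamma$. For a finite bounded class, fixed $\gamma,\tau$ and $\Gamma=\sqrt T$, the rate improves from $T^{-1/4}$ to $T^{-1/2}$.
* Suppose only that $T^{-1}\sum_tw_t\le\bar\gamma$ pointwise. Cauchy–Schwarz gives $\sum_{t\in S}q_t\ge|S|^2/(T\bar\gamma)$. This is (1) for $\gamma_s=T\bar\gamma/(2s-1)$, and then $\gamma_T^{\rm avg}\le\bar\gamma(1+\log T)$.

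**The independent comparison process.** Let $\mathcal Z_1,\dots,\mathcal Z_T$ be independent Poisson processes on $\mathcal O$ with intensities $\gamma_s^{-1}P^*$. Give each point $z$ an independent fair sign $\sigma_z$, and set
$$W_T(\mathcal H)=\sup_{h\in\mathcal H}\Big|\frac1T\sum_{s=1}^T\sum_{z\in\mathcal Z_s}\sigma_z\gamma_s(z)h(z)\Big|,\qquad\mathfrak R_T(\mathcal H)=\mathbb E\,W_T(\mathcal H).$$

**The maximal inequality.** Our main result is the following comparison, together with its converse.

**Theorem 1.** *Let $\xi$ be a predictable contraction of $\mathcal H$. For every logging algorithm and every $k\ge1$,*
$$\Big\|\mathbf 1_{\mathcal E}\sup_{f\in\mathcal F}|M_T(f)|\Big\|_{L_k}\lesssim\|W_T(\mathcal H)\|_{L_k}.\tag{2}$$
*Suppose also that $P^*(\gamma_T^{\rm avg}h^2)\le v$ and $\gamma_T^{\max}|h|\le b$ for all $h\in\mathcal H$. Then, with probability at least $\mathbb P(\mathcal E)-\delta$,*
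$$\sup_{f\in\mathcal F}|M_T(f)|\lesssim\mathfrak R_T(\mathcal H)+\sqrt{\frac{vL}T}+\frac{bL}T.\tag{3}$$

**Theorem 2 (Converse).** *Suppose $m_t(x):=\int g^*(a\mid x)/\gamma_t(x,a)\,d\lambda_{\mathcal A}(a)\le1/2$ for all $t$ and $x$. Let $\pi_0,\pi_1$ be two policies with $\pi_0\pi_1=0$, and let $\xi_t(f)=h_f$. For every $\mathcal H\subset L_1(P^*)$, at least one of the non-adaptive designs*
$$g_t^i=g^*/\gamma_t+(1-m_t)\pi_i,\qquad i=0,1,$$
*satisfies $\mathbb E\sup_f|M_T(f)|\gtrsim\mathfrak R_T(\mathcal H)$. Consequently,*
$$\sup_{\text{algorithms satisfying Assumption 1}}\ \mathbb E\sup_{f\in\mathcal F}|M_T(f)|\ \asymp\ \mathfrak R_T(\mathcal H).$$

Some slack in $m_t$ is necessary: if $g_t=g^*$ is forced, then $M_T$ vanishes on constant functions. Both designs obey $g^*\le\gamma_tg_t$. So even under the stronger assumption of Bibaut et al., no valid bound on the expectation beats $\mathfrak R_T(\mathcal H)$ by more than a constant, for any class.

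**Remark 2 (Transferring iid bounds).** Let $P^*$ be a probability measure, let the $\gamma_s$ be scalars, and let $n=\lfloor T/\gamma_T^{\max}\rfloor\ge1$. Assumption 1 remains true if every $\gamma_s$ is raised to $\gamma_T^{\max}$. Splitting the Poisson sample into blocks of size $n$ then bounds $\mathfrak R_T$ by twice the usual Rademacher complexity of $n$ iid draws from $P^*$. Every iid Rademacher bound therefore applies to adaptive data with no logarithmic loss.

**Remark 3 (Structure of the proof).** We think of $1/\gamma_1,\dots,1/\gamma_T$ as exploration slots. Each round is assigned to slots without looking ahead (Lemma 1). Rejection sampling turns IS weights into slot weights. The accepted points are still dependent, but their total intensity is bounded by a fixed measure, so they can be completed to a Poisson process (Lemma 2). The remaining adaptivity is removed by a contraction principle for predictable maps (Lemma 3).

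**Arbitrary predictable classes.** A predictable class need not be a contraction of any small fixed class. For this case we refine the chaining argument of Bibaut et al., which goes back to Ossiander (1987). Define
$$\rho_1(\zeta_{1:T})=\frac1T\sum_tP^*|\zeta_t|,\qquad\rho_2(\zeta_{1:T})^2=\frac1T\sum_tP^*(w_t\zeta_t^2).$$
A *sequential bracket* is a pair of predictable sequences $\lambda_{1:T}\le\upsilon_{1:T}$. Let $N_i(\epsilon)$ be the least number of such brackets, each with $\rho_i(\upsilon-\lambda)\le\epsilon$ almost surely, needed to cover $\{\xi_{1:T}(f)\}$. Put $H_i=\log(1+N_i)$.

**Theorem 3.** *Suppose Assumption 1 holds with scalar $\gamma_s$, and $|\xi_t(f)|\le B$. For $\epsilon>0$ and $0<r^-\le r/2$, with probability at least $1-\delta$,*
$$\sup_{f:\,\rho_2(\xi(f))\le r}|M_T(f)|\lesssim\epsilon+r^-\sqrt{\frac{H_1(\epsilon)}T}+\int_{r^-}^r\sqrt{\frac{H_2(u)}T}\,du+r\sqrt{\frac LT}+\frac{B\gamma_T^{\max}}T\big(H_2(r)+L\big).$$

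**Remark 4 (Comparison to Bibaut et al.).** Normalize $P^*$ to mass one. Their Theorem 1 uses the norm $\rho=(T^{-1}\sum_tP^*\zeta_t^2)^{1/2}$. We have $\rho_1\le\rho$. By (4) below, $\rho_2\le\tilde\gamma^{1/2}\rho$, where $\tilde\gamma=\gamma_T^{\rm avg}$ for fixed functions and $\tilde\gamma=\gamma_T^{\max}$ in general. Substituting $(\tilde\gamma^{1/2}r,\tilde\gamma^{1/2}r^-,2r^-)$ for $(r,r^-,\epsilon)$ recovers their theorem under our weaker assumption. Here we read its square-root deviation term with the factor $r$ that scaling requires.

## 3 Applications to Guarantees for ISWERM

Let $h_f=\ell(f,\cdot)-\ell(f_1,\cdot)$, so that $P^*h_f$ is the excess risk of $f$. Let $\mathcal H=\{h_f:f\in\mathcal F\}$ and $\mathcal H(u)=\{h_f:P^*h_f\le u\}$.

**Assumption 2 (Variance bound).** For some $\alpha\in[0,1]$ and all $f\in\mathcal F$, we have $P^*(\gamma_T^{\rm avg}h_f^2)\le v\,(P^*h_f)^\alpha$ and $\gamma_T^{\max}|h_f|\le b$.

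**Theorem 4 (Slow and fast rates for ISWERM).** *Under Assumption 1,*
$$\mathbb E R^*(\hat f_T)-R^*(f_1)\lesssim\mathfrak R_T(\mathcal H).$$
*There is also a universal $c_0>0$ with the following property. Suppose Assumptions 1 and 2 hold, and $\mathfrak R_T(\mathcal H(u))\le c_0u$ for all $u\ge u_*>0$. Then, with probability at least $1-\delta$,*
$$R^*(\hat f_T)-R^*(f_1)\lesssim u_*+\Big(\frac{vL}T\Big)^{1/(2-\alpha)}+\frac{bL}T.$$

This has the form of the iid bounds of Bartlett et al. (2005) and Koltchinskii (2006). The fast-rate theorem of Bibaut et al. requires a convex class, a convex loss and a bracketing exponent $p<2$. None of these is needed here.

## 4 Least Squares Regression using ISWERM

Let $|Y|\le1$, and let $\mathcal F$ be a convex class of $[-1,1]$-valued functions. The model may be misspecified. Write $\mathcal D(u)=\{f-f_1:f\in\mathcal F,\ P^*(f-f_1)^2\le u\}$.

**Theorem 5 (Least squares regression).** *Suppose Assumption 1 holds with scalar $\gamma_s$, and $u_*>0$ satisfies $\mathfrak R_T(\mathcal D(u_*))\le c_0u_*/8$. With probability at least $1-\delta$,*
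$$R^*(\hat f_T)-R^*(f_1)\lesssim u_*+\gamma_T^{\max}L/T.$$

The gain over bracketing can be polynomial.

**Proposition 1.** *Let $g^*$ be a conditional density, and let the context be a sequence $(x_j)_{j\ge1}$ of independent fair signs. Fix $\kappa>0$, let $\lambda_j\propto j^{-1-\kappa}$ sum to one, and let $\mathcal F=\{\sum_j\theta_j\sqrt{\lambda_j}\,x_j:\|\theta\|_2\le1\}$. Then Theorem 5 applies with*
$$u_*\lesssim_\kappa(\gamma_T^{\rm avg}/T)^{(1+\kappa)/(2+\kappa)},$$
*whereas $\log N_{[\,]}(\epsilon,\mathcal F,L_2(P^*))\gtrsim_\kappa\epsilon^{-2/\kappa}$ for small $\epsilon$.*

For this class, Theorem 4 of Bibaut et al. gives at best the exponent $\kappa/2$ when $\kappa<1$, and $\kappa/(1+\kappa)$ when $\kappa>1$. Ours is larger in both ranges. At $\kappa=1/2$ it is $3/5$ instead of $1/4$.

## 5 Policy Learning using ISWERM

Let $\mathcal A$ be finite with counting measure, and let $g^*\equiv1$ and $|Y|\le1$. Let $\mathcal F$ consist of deterministic policies $f(x,a)=\mathbf 1\{\pi(x)=a\}$.

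**Theorem 6 (Policy learning beyond the Donsker regime).** *Let $p>2$, and let the $\gamma_s$ be scalars.*

*(a) Suppose Assumption 1 holds and $\log N_{[\,]}(\epsilon,\mathcal F,L_2(P^*))\le C_0\epsilon^{-p}$ for $\epsilon\le1$. With probability at least $1-\delta$,*
$$R^*(\hat f_T)-R^*(f_1)\lesssim_{p,C_0}\Big(\frac{\gamma_T^{\rm avg}}T\Big)^{2/(2+p)}+\sqrt{\frac{\gamma_T^{\rm avg}L}T}+\frac{\gamma_T^{\max}L}T.$$

*(b) Suppose every $\gamma_t\ge2$. There are a context law, a class and a design satisfying the conditions of (a), with $C_0$ depending only on $p$, for which the following holds. For every learning rule, some outcome law gives expected regret $\gtrsim_p(1+\sum_t1/\gamma_t)^{-2/(2+p)}$.*

**Remark 5 (Comparison to earlier rates).** For $\gamma_t\asymp t^\beta$ with $0\le\beta<1$, both bounds have order $T^{-2(1-\beta)/(2+p)}$, so ISWERM is minimax rate optimal. Theorem 5 of Bibaut et al. gives $T^{-(1-\beta)/p}$. For iid data, Han (2021) showed that $L_1$ brackets give this kind of gain for classes of sets.

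## 6 Conclusions and Future Work

Under cumulative exploration, the worst adaptive design is within a universal constant of a non-adaptive one, for every fixed class. Three questions remain. Our converse concerns the first moment, and we have not matched the higher moments in (2). Theorem 3 has no class-by-class converse. Finally, a sharp bound on $M_T$ does not by itself identify the classes for which ISWERM is an optimal estimator.

## References

* P. Bartlett, O. Bousquet, S. Mendelson (2005). Local Rademacher complexities. *Ann. Statist.* 33.
* W. Bednorz, R. Latała (2014). On the boundedness of Bernoulli processes. *Ann. of Math.* 180.
* W. Bednorz, R. Martynek (2018). On a contraction property of Bernoulli canonical processes. arXiv:1812.04399.
* M. Beiglböck, N. Juillet (2016). On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.* 44.
* A. Bibaut, A. Chambaz, M. Dimakopoulou, N. Kallus, M. van der Laan (2021). Risk minimization from adaptively collected data: guarantees for supervised and policy learning. arXiv:2106.01723.
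* A. Block, Y. Polyanskiy (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.
* G. Casella, C. Robert (1996). Rao-Blackwellisation of sampling schemes. *Biometrika* 83.
* S. Girard, A. Bibaut, J.-J. Vie, A. Gretton, N. Kallus, H. Zenati (2026). Fast best-in-class regret for contextual bandits. arXiv:2510.15483.
* N. Haghtalab, T. Roughgarden, A. Shetty (2024). Smoothed analysis with adaptive adversaries. *J. ACM* 71.
* Q. Han (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Ann. Statist.* 49.
* P. Hitczenko (1993). Domination inequality for martingale transforms of a Rademacher sequence. *Israel J. Math.* 84.
* Y. Jin, Z. Ren, Z. Yang, Z. Wang (2022). Policy learning "without" overlap: pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900.
* V. Koltchinskii (2006). Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.* 34.
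* M. Ledoux, M. Talagrand (1991). *Probability in Banach Spaces.* Springer.
* A. Marshall, I. Olkin, B. Arnold (2011). *Inequalities: Theory of Majorization and Its Applications.* Springer.
* S. Mendelson (2002). Geometric parameters of kernel machines. *COLT.*
* M. Ossiander (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* 15.
* S. Popov, A. Teixeira (2015). Soft local times and decoupling of random interlacements. *J. Eur. Math. Soc.* 17.
* A. Rakhlin, K. Sridharan, A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields* 161.
* P. Reynaud-Bouret (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. *Probab. Theory Related Fields* 126.
* S. van de Geer (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.
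* R. Vershynin (2018). *High-Dimensional Probability.* Cambridge University Press.
* J. Whitehouse, E. Brunskill, V. Syrgkanis (2026). Inference on the value of policy improvement in adaptive experiments. arXiv:2610.15789.
* I. Yaroslavtsev (2019). Local characteristics and tangency of vector-valued martingales. arXiv:1907.11588.
* B. Zadrozny, J. Langford, N. Abe (2003). Cost-sensitive learning by cost-proportionate example weighting. *ICDM.*
* R. Zhan, Z. Ren, S. Athey, Z. Zhou (2024). Policy learning with adaptively collected data. *Management Science.*

# Supplementary Material

## A Proofs of the maximal inequalities

We use the standard symmetrization, contraction, Khintchine and Sudakov–Fernique inequalities (Ledoux and Talagrand, 1991; Vershynin, 2018), and four further results. For finite $V\subset\mathbb R^N$, write $G(V)=\mathbb E\max_{v\in V}\langle\mathsf g,v\rangle$, with $\mathsf g$ a standard Gaussian vector.

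**(F1)** (Bednorz and Latała, 2014.) Each $v\in V$ can be written as $a(v)+c(v)$ so that
$$\max_v\|a(v)\|_1+G(c(V))\lesssim\mathbb E\max_v\sum_i\sigma_iv_i.$$

**(F2)** (Hitczenko, 1993.) For $k\ge1$, each $v\in\mathbb R^N$ can be written as $a'+c'$ with $\|a'\|_1+\sqrt k\,\|c'\|_2\lesssim\|\sum_i\sigma_iv_i\|_{L_k}$.

**(F3)** (Talagrand's comparison; Vershynin, 2018, Theorems 8.5.5 and 8.6.1.) Suppose $X_0=0$ and $\mathbb Ee^{\lambda(X_u-X_{u'})}\le e^{\lambda^2\|u-u'\|_2^2/2}$ for all real $\lambda$ and all $u,u'\in V\cup\{0\}$. Then, for $k\ge1$,
$$\big\|\max_{u\in V}|X_u|\big\|_{L_k}\lesssim G(V)+\sqrt k\,\max_{u\in V}\|u\|_2.$$

**(F4)** (Reynaud-Bouret, 2003.) Let $\Pi$ be Poisson with finite intensity $\nu$. Let $Z=\sup_\psi|\Pi\psi-\nu\psi|$ over a countable class with $|\psi|\le b_0$ and $\nu\psi^2\le v_0$. For $z>0$, with probability at least $1-e^{-z}$, we have $Z\lesssim\mathbb EZ+\sqrt{v_0z}+b_0z$.

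### A.1 Preliminary lemmas

The first lemma observes that the classical pairwise-averaging construction of majorization theory (Marshall et al., 2011) can be run online. It is a discrete relative of the shadows of Beiglböck and Juillet (2016).

**Lemma 1 (Online allocation).** *Given $\epsilon_1,\dots,\epsilon_T>0$ and $q_1,\dots,q_T\ge0$, there is a nonnegative $T\times T$ matrix $D$ whose row $t$ is a Borel function of $(\epsilon_{1:T},q_{1:t})$, such that:*

1. *each column sums to at most $1$, and each row sums to $0$ or $1$;*
2. *$\sum_sD_{ts}\epsilon_s\le q_t$ for all $t$;*
3. *every row sums to $1$ if, for all $j$, any $j$ of the $q_t$ sum to at least the sum of the $j$ smallest $\epsilon_s$.*

*Proof.* Maintain a list of probability vectors on $[T]$, starting with the $T$ unit vectors. The *value* of a vector $p$ is $\sum_sp(s)\epsilon_s$. In round $t$, sort the list as $p_1,\dots,p_m$, with values $c_1\le\dots\le c_m$.

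* If $q_t<c_1$, output the zero row.
* If $q_t\ge c_m$, output $p_m$ and delete it.
* Otherwise, take $i$ with $c_i\le q_t<c_{i+1}$, and write $q_t=\theta c_i+(1-\theta)c_{i+1}$. Output $\theta p_i+(1-\theta)p_{i+1}$. Replace the pair by the single vector $(1-\theta)p_i+\theta p_{i+1}$, whose value is $c_i+c_{i+1}-q_t\in[c_i,c_{i+1}]$.

The list shrinks by at most one per round, so it is nonempty when needed. The rows output so far and the listed vectors always add up to $(1,\dots,1)$. This gives property 1, and property 2 holds by construction.

For property 3, we show inductively that in round $t$ we have $m=T-t+1$, and any $j$ of $q_t,\dots,q_T$ sum to at least $c_1+\dots+c_j$. Taking $j=1$ excludes the first case. The second case clearly preserves the claim. In the third case, the $j$th partial sum of the values is unchanged for $j<i$. For $j\ge i$ it becomes $c_1+\dots+c_{j+1}-q_t$, and we apply the induction hypothesis to the chosen $j$ terms together with $q_t$. ∎

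Apply the lemma pointwise with $\epsilon_s=1/\gamma_s(o)$. This gives predictable functions $D_{ts}(o)$. On $\mathcal E$, for $P^*$-almost every $o$, we have $q_t>0$, and Jensen's inequality gives $w_t\le\sum_sD_{ts}\gamma_s$. Hence
$$w_t\le\gamma_T^{\max},\qquad\frac1T\sum_tw_t\le\gamma_T^{\rm avg}.\tag{4}$$

**Lemma 2 (Poisson completion).** *Let $\nu$ be a finite measure on a standard Borel space $\mathcal S$. Let $(U_t,\eta_t)_{t\le n}$ be adapted to a filtration $(\mathcal G_t)$, with $U_t\in\mathcal S\cup\{\partial\}$. Given $\mathcal G_{t-1}$, suppose that $\eta_t$ is standard exponential and independent of $U_t$, and that the law of $U_t$ restricted to $\mathcal S$ is $\mu_t$. Put*
$$\Pi_t=\sum_{s\le t}\mathbf 1\{\eta_s\le1,\ U_s\ne\partial\}\,\delta_{U_s},\qquad\nu_t=\nu-\sum_{s\le t}(\eta_s\wedge1)\mu_s,$$
*and suppose $\nu_n\ge0$. Given $\mathcal G_n$, let $\Pi'$ be Poisson with intensity $\nu_n$. Then $\Pi=\Pi_n+\Pi'$ is Poisson with intensity $\nu$. Moreover, for all measurable $\varphi\ge0$,*
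$$\mathbb E[e^{-\Pi\varphi}\mid\mathcal G_t]=Q_t:=\exp\{-\Pi_t\varphi-\nu_t(1-e^{-\varphi})\}.\tag{5}$$

*Proof.* For $t=n$, (5) is the Laplace functional of $\Pi'$. With $a=\mu_t(1-e^{-\varphi})\in[0,1]$,
$$\mathbb E[Q_t\mid\mathcal G_{t-1}]=Q_{t-1}\Big\{(1-a)\int_0^1e^{-y}e^{ay}\,dy+e^{-1}e^a\Big\}=Q_{t-1}.$$
So (5) holds for all $t$. The case $t=0$ identifies the law of $\Pi$. ∎

The next lemma extends the domination inequality of Hitczenko (1993), in the case of a fixed coefficient sequence, from one vector to a class. For deterministic contractions, see Bednorz and Martynek (2018).

**Lemma 3 (Predictable contraction).** *Let $\mathcal F$ be finite, let $v(f)\in\mathbb R^N$ be deterministic, and set the $0$th coordinate of every vector to zero. Let $(\mathcal K_t)$ be a filtration, and let $\sigma_t$ be a $\mathcal K_{t+1}$-measurable fair sign independent of $\mathcal K_t$. Let $i_t\in\{0,\dots,N\}$ and $y_t(f)$ be $\mathcal K_t$-measurable. Suppose the nonzero $i_t$ are distinct, and*
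$$|y_t(f)|\le|v_{i_t}(f)|,\qquad|y_t(f)-y_t(f')|\le|v_{i_t}(f)-v_{i_t}(f')|.$$
*Then, for $k\ge1$ and independent fair signs $\sigma'_i$,*
$$\Big\|\max_f\Big|\sum_t\sigma_ty_t(f)\Big|\Big\|_{L_k}\lesssim\beta:=\Big\|\max_f\Big|\sum_{i=1}^N\sigma'_iv_i(f)\Big|\Big\|_{L_k}.$$

*Proof.* Adjoin to $\mathcal F$ an element with $v=0$ and $y_t=0$. Define
$$\phi_t(z)=\min_f\{y_t(f)+|z-v_{i_t}(f)|\}.$$
This function is $\mathcal K_t$-measurable and 1-Lipschitz, with $\phi_t(v_{i_t}(f))=y_t(f)$ and $\phi_t(0)=0$.

For $u\in\mathbb R^N$, let $X_u=\sum_t\sigma_t\phi_t(u_{i_t})$. Since no index is used twice, $|X_u-X_{u'}|\le\|u-u'\|_1$. For the same reason, the squared increments of the martingale $X_u-X_{u'}$ sum to at most $\|u-u'\|_2^2$. The exponential supermartingale based on $\cosh z\le e^{z^2/2}$ then shows that $X$ satisfies the hypothesis of (F3).

By (F1) and (F2), $v(f)=a(f)+c(f)=a'(f)+c'(f)$, where each of
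$$\|a(f)\|_1,\qquad\|a'(f)\|_1,\qquad G(\{c(f)\}),\qquad\sqrt k\,\|c'(f)\|_2$$
is at most $C\beta$. Let $\mathrm{pr}$ be the Euclidean projection onto the $\ell_1$ ball of radius $2C\beta$, and set $z(f)=c(f)-\mathrm{pr}(c(f))$. Then:

* $\|v(f)-z(f)\|_1\le3C\beta$;
* $\|z(f)\|_2\le\|c'(f)\|_2\le C\beta/\sqrt k$, because $c(f)-c'(f)=a'(f)-a(f)$ lies in the ball;
* $G(\{z(f)\})\le C\beta$ by Sudakov–Fernique, because $\mathrm{id}-\mathrm{pr}$ is 1-Lipschitz in $\ell_2$.

Thus $|X_{v(f)}|\le|X_{z(f)}|+3C\beta$, and (F3) applied to $\{z(f)\}$ finishes the proof. ∎

### A.2 Proof of Theorem 1

By monotone convergence, it suffices to prove (2) for finite $\mathcal F$. Let $\chi_t=\sum_sD_{ts}\in\{0,1\}$ and $\zeta_t(f)=\chi_tw_t\xi_t(f)$. Define
$$S(f)=\sum_t\{\zeta_t(f)(O_t)-P_{g_t}\zeta_t(f)\}.$$
Since $\chi_t=0$ wherever $q_t=0$, we have $P_{g_t}\zeta_t(f)=P^*(\chi_t\xi_t(f))$. On $\mathcal E$, Lemma 1 gives $P^*(1-\chi_t)=0$. This last event is predictable, and on it $w_t(1-\chi_t)$ vanishes at $O_t$ almost surely. So $S=TM_T$ almost surely on $\mathcal E$, and it suffices to bound $S$.

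**Symmetrization.** We use the sequential symmetrization of Rakhlin et al. (2015). In round $t$, draw $O_t^+$ and $O_t^-$ independently from $P_{g_t}$, then draw a fair sign $\sigma_t$, and set $O_t=O_t^{\sigma_t}$. The sequence $\bar O_T$ has the original law. Given $\bar O_T$, the unused observation of round $t$ has law $P_{g_t}$. Therefore
$$S(f)=\mathbb E\Big[\sum_t\sigma_t\{\zeta_t(f)(O_t^+)-\zeta_t(f)(O_t^-)\}\ \Big|\ \bar O_T\Big].$$
Swapping every pair and flipping every sign preserves both $\bar O_T$ and the joint law. By the Jensen and triangle inequalities,
$$\big\|\max_f|S(f)|\big\|_{L_k}\le2\,\Big\|\max_f\Big|\sum_t\sigma_t\zeta_t(f)(O_t^+)\Big|\Big\|_{L_k}.\tag{6}$$

**Rejection sampling.** Using fresh randomness, give $O_t^+$ the label $s$ with probability $(D_{ts}w_t/\gamma_s)(O_t^+)$. These probabilities sum to at most one by Lemma 1. With the remaining probability, give no label.

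Set $U_t=(s,O_t^+,V_t)$ if the label is $s$, where $V_t$ is an independent uniform variable on $[0,1]$. Set $U_t=\partial$ if there is no label. Draw independent standard exponentials $\eta_t$. Let
$$y_t(f)=\gamma_s(O_t^+)\,\xi_t(f)(O_t^+)$$
if the label is $s$ and $\eta_t\le1$, and let $y_t(f)=0$ otherwise.

None of these extra variables affects the logging algorithm. Given all the $O_t^\pm$ and $\sigma_t$, the mean of $y_t(f)$ is therefore $(1-e^{-1})\zeta_t(f)(O_t^+)$. By (6) and Jensen's inequality,
$$\big\|\max_f|S(f)|\big\|_{L_k}\le\frac2{1-e^{-1}}\Big\|\max_f\Big|\sum_t\sigma_ty_t(f)\Big|\Big\|_{L_k}.\tag{7}$$

**Completion to a Poisson process.** Let $\mathcal G_t$ be generated by all variables of rounds $1,\dots,t$. Let $\mathcal K_t$ be generated by the same variables except $\sigma_t$. Given $\mathcal G_{t-1}$, the law of $U_t$ on $[T]\times\mathcal O\times[0,1]$ is
$$\mu_t(s,do,du)=D_{ts}(o)\,\nu(s,do,du),\qquad\nu(s,do,du):=\gamma_s(o)^{-1}P^*(do)\,du.$$
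The columns of $D$ sum to at most one, so $\sum_t\mu_t\le\nu$. Lemma 2 gives a Poisson process $\Pi$ with intensity $\nu$ that contains every $U_t\ne\partial$ with $\eta_t\le1$.

The variable $Q_t$ in (5) is $\mathcal K_t$-measurable. Hence, for $K\in\mathcal K_t$ and either sign,
$$\mathbb E\big[\mathbf 1_K\mathbf 1\{\sigma_t=\pm1\}e^{-\Pi\varphi}\big]=\mathbb E\big[\mathbf 1_K\mathbf 1\{\sigma_t=\pm1\}Q_t\big]=\tfrac12\,\mathbb E\big[\mathbf 1_Ke^{-\Pi\varphi}\big].$$
Laplace functionals determine finite measures on point configurations. So $\sigma_t$ is independent of $\mathcal K_t$ and $\Pi$ jointly.

**Removing the adaptivity.** Condition on $\Pi$. List its points $(s_i,z_i,u_i)_{i\le N}$ in increasing order of the marks $u_i$, which are almost surely distinct. Put $v_i(f)=\gamma_{s_i}(z_i)h_f(z_i)$. Let $i_t$ be the index of $U_t$ if $U_t\ne\partial$ and $\eta_t\le1$, and let $i_t=0$ otherwise.

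The hypotheses of Lemma 3 hold under the conditional law. Apply it, raise to the power $k$, and average over $\Pi$. This bounds the right side of (7) by a universal multiple of $T\|W_T(\mathcal H)\|_{L_k}$, which proves (2).

**From moments to a high probability bound.** Regard the signs in $W_T$ as marks of the Poisson points. The functions $\sigma\gamma_sh$ have integral zero and are bounded by $b$. Their squares have integral $TP^*(\gamma_T^{\rm avg}h^2)\le Tv$. Integrating (F4) gives
$$\|W_T\|_{L_k}\lesssim\mathfrak R_T+\sqrt{vk/T}+bk/T.$$
Combining this with (2) and Markov's inequality at $k=L$ proves (3). ∎

### A.3 Proof of Theorem 2

By monotone convergence, take $\mathcal H$ finite. For a finite family $\omega$ of *weighted points* $(c_i,o_i)$ with $c_i\ge0$, let
$$\Psi(\omega)=\mathbb E_\sigma\max_{h\in\mathcal H}\Big|\sum_i\sigma_ic_ih(o_i)\Big|.$$
As a function of the weights, $\Psi$ is convex, homogeneous and nondecreasing. It is monotone and subadditive under unions of families.

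Let $\mu_s$ be the image of $\gamma_s^{-1}P^*$ under $o\mapsto(\gamma_s(o),o)$. Its mass is at most $1/2$. Let $\omega_P$ be Poisson with intensity $\sum_s\mu_s$, so that $\mathbb E\Psi(\omega_P)=T\mathfrak R_T(\mathcal H)$. Let $\omega_B$ contain, independently for each $s$, at most one point, with sub-probability law $\mu_s$.

**Lemma 4 (One point per round suffices).** $\mathbb E\Psi(\omega_P)\le36\,\mathbb E\Psi(\omega_B)$.

*Proof.* **Reduction to a common dominating measure.** Let $\bar q=(2/T)\sum_s1/\gamma_s$, so that $P^*\bar q\le1$. Call slot $s$ *light* at $o$ if $\gamma_s(o)\bar q(o)<1$, and *heavy* otherwise. Fewer than $T/2$ slots are light at any $o$. So we can match each light $s$ to a distinct heavy $s'$, in order of index.

Keep each light Poisson point with probability $\gamma_s/\gamma_{s'}$, and give it weight $\gamma_{s'}$. By Jensen's inequality this does not decrease $\mathbb E\Psi$. The result is Poisson with intensity at most that of the heavy points. Discarding the light points therefore reduces $\mathbb E\Psi(\omega_P)$ by a factor of at most two.

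Next round each heavy weight down to the form $2^j/\bar q(o)$, with $j\ge0$ an integer. This loses at most another factor of two. Neither operation increases $\mathbb E\Psi(\omega_B)$. It remains to prove the inequality with constant 9 for the modified measures $\mu_s$.

Let $\Lambda$ be the sum over $j\ge0$ of the images of $2^{-j}\bar qP^*$ under $o\mapsto(2^j/\bar q(o),o)$. Its mass is at most $2$. Each modified $\mu_s$ has a density $d_s\le1$ with respect to $\Lambda$. Put $m=\sum_sd_s$ and $\nu=m\Lambda$.

**Covering by four samples.** Go through four independent copies of $\omega_B$, slot by slot, in $4T$ steps, extending $d_t$ periodically. Start with $R_0=m$. At step $t$, retain the point, if there is one, with probability $\min(1,R_{t-1}/d_t)$. Call the result $U_t$, with $U_t=\partial$ if nothing is retained. With independent standard exponentials $\eta_t$, set
$$R_t=R_{t-1}-(\eta_t\wedge1)\min(d_t,R_{t-1})\ge0.$$
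Lemma 2 applies with $\nu_t=R_t\Lambda$. Writing $\psi(z)=\Psi(\{z\})$, subadditivity gives
$$\mathbb E\Psi(\omega_P)\le4\,\mathbb E\Psi(\omega_B)+\int\psi\ \mathbb ER_{4T}\,d\Lambda.\tag{8}$$

**The uncovered part.** Fix a point with $m>0$, and let $Z=\sum_{t\le4T}(\eta_t\wedge1)d_t$. Its mean is $4(1-e^{-1})m\ge2m$, and its variance is at most $m$. So $\mathbb P(Z<m)\le1/m$.

If $R_{4T}>1$, every minimum above equals $d_t$. In that case $R_{4T}=m-Z$, and so $Z<m$. Since $R_{4T}\le m$ always, we obtain $\mathbb ER_{4T}\le\min(m,2)$. The integral in (8) is thus at most
$$\int_0^\infty\min\{\nu(\psi>u),4\}\,du\le5\int_0^\infty\big(1-e^{-\nu(\psi>u)}\big)\,du\le5\,\mathbb E\max_{z\in\omega_B}\psi(z)\le5\,\mathbb E\Psi(\omega_B),$$
where an empty maximum is zero. ∎

*Proof of Theorem 2.* Let $V$ be the larger of the two values of $\mathbb E\max_f|M_T(f)|$. Let $G_0=\{\pi_0=0\}$, and let $G_1$ be its complement.

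On $G_i$ we have $g_t^i=g^*/\gamma_t$. Under design $i$, the points $(w_t(O_t),O_t)$ with positive weight and $O_t\in G_i$ therefore have the same law as the part of $\omega_B$ in $G_i$. By subadditivity, monotonicity and desymmetrization,
$$\mathbb E\Psi(\omega_B)\le\sum_{i=0,1}\mathbb E_i\max_h\Big|\sum_t\sigma_t(w_th)(O_t)\Big|\le4TV+2\sqrt T\max_h|P^*h|.$$

To bound the last term, fix $h$ and let $Z_t=(w_th)(O_t)-P^*h$. Desymmetrization, Khintchine's inequality and Cauchy–Schwarz give, for each $i$,
$$2TV\ge\mathbb E_i\Big|\sum_t\sigma_tZ_t\Big|\ge\frac1{\sqrt{2T}}\sum_t\mathbb E_i|Z_t|.$$
Now $\mathbb E_i|Z_t|=\int|g^*h-g_t^iP^*h|\,p_Xp_Y$. By the triangle inequality,
$$\mathbb E_0|Z_t|+\mathbb E_1|Z_t|\ge|P^*h|\int|g_t^0-g_t^1|\,p_Xp_Y=2|P^*h|\int(1-m_t)\,p_X\ge|P^*h|.$$
Hence $\sqrt T|P^*h|\le4\sqrt2\,TV$, and $\mathbb E\Psi(\omega_B)\le16TV$. Lemma 4 gives $\mathfrak R_T(\mathcal H)\le576V$. The matching upper bound is (2) with $k=1$. ∎

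### A.4 Proof of Theorem 3

**A scalar inequality.** For predictable $\zeta$, let $S(\zeta)=\sum_t\{(w_t\zeta_t)(O_t)-P^*\zeta_t\}$. Suppose $|w_t\zeta_t|\le a$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the usual exponential supermartingale gives, for either fixed sign,
$$\mathbb P\big(\pm S(\zeta)>T\rho_2(\zeta)^2/a+az\big)\le e^{-z}.\tag{9}$$

**The chaining decomposition.** Let $r_j=2^{-j}r$, and let $J$ be the largest integer with $r_J\ge2r^-$. At each level $j\le J$, take a minimal bracketing of $\rho_2$-width $r_j$. At level $J+1$, take one of $\rho_1$-width $\epsilon$. Clip all brackets to $[-B,B]$. Write $e_j=H_2(r_j)$ for $j\le J$ and $e_{J+1}=H_1(\epsilon)$. For $j\le J$, set
$$z_j=L+j+2+\sum_{i\le j+1}e_i,\qquad a_j=r_j\sqrt{T/z_j}.$$

For any choice of one bracket $[\lambda^j,\upsilon^j]$ per level, define the following pointwise, suppressing $t$:
$$u^j=\min_{i\le j}\upsilon^i,\qquad\Delta^j=\upsilon^j-\lambda^j,\qquad\tau=\min\{j\le J:w\Delta^j>a_j\}\wedge(J+1),$$
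$$d^j=\min(u^j-u^{j+1},\Delta^j)\,\mathbf 1\{\tau>j\}.$$
If all chosen brackets contain $\xi(f)$, then $u^j-u^{j+1}\le\Delta^j$, and so
$$\xi(f)=u^0-\sum_{j\le J}d^j-(u^\tau-\xi(f)).$$

**The links.** For every choice of brackets, $0\le wd^j\le a_j$ and $\rho_2(d^j)\le r_j$. The link $d^j$ depends only on levels $0,\dots,j+1$. By (9) and a union bound, all choices satisfy $-S(d^j)\le2r_j\sqrt{Tz_j}$, except with probability $\delta e^{-j-2}$.

**The tips.** We have $0\le u^\tau-\xi(f)\le\Delta^\tau$. On $\{\tau=j\le J\}$, also $\Delta^j\le w(\Delta^j)^2/a_j$. Hence
$$-S(u^\tau-\xi(f))\le\sum_tP^*\Delta_t^\tau\le T\epsilon+\sum_{j\le J}r_j\sqrt{Tz_j}.$$

**The root.** Apply (9) with $z=L+2+e_0$ and $a=\max(B\gamma_T^{\max},r\sqrt{T/z})$, which is allowed by (4). Except with probability $\delta e^{-2}$, every root with $\rho_2(u^0)\le2r$ satisfies
$$S(u^0)\le5r\sqrt{Tz}+B\gamma_T^{\max}z.$$
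This covers the root of every $f$ with $\rho_2(\xi(f))\le r$.

**Adding the bounds.** The failure probabilities sum to less than $\delta/2$. Using $2r^-\le r_J<4r^-$ and the monotonicity of $H_2$,
$$\sum_{j\le J}r_j\sqrt{z_j}\lesssim r\sqrt L+\sum_{i\le J}r_i\sqrt{e_i}+r_J\sqrt{e_{J+1}}\lesssim r\sqrt L+\int_{r^-}^r\sqrt{H_2(u)}\,du+r^-\sqrt{H_1(\epsilon)}.$$
The root's term $r\sqrt z$ is at most $r_0\sqrt{z_0}$. Dividing by $T$ bounds $\sup M_T$. The same argument for $-\xi$ bounds $\sup(-M_T)$. ∎

## B Proof of the excess risk bounds for ISWERM

*Proof of Theorem 4.* The empirical risk of $\hat f_T$ is at most that of $f_1$. With $\xi_t(f)=h_f$, this says
$$P^*h_{\hat f_T}\le|M_T(\hat f_T)|.\tag{10}$$
The first claim follows from (2).

For the second, let $C$ be the constant in (3), and set
$$c_0=\frac1{8C},\qquad u_0=\max\Big\{u_*,\ \Big(\frac{64C^2vL}T\Big)^{1/(2-\alpha)},\ \frac{8CbL}T\Big\},\qquad u_j=2^ju_0.$$
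For each $j\ge1$, apply (3) to $\mathcal H(u_j)$ with failure probability $\delta e^{-j}$. Since $L+j\le2^jL$ and $\alpha\le1$, each of the three terms, multiplied by $C$, is at most $u_j/8$. With probability at least $1-\delta$, we thus have $\sup_{\mathcal H(u_j)}|M_T|<u_{j-1}$ for all $j\ge1$. By (10), the excess risk then lies in none of the intervals $(u_{j-1},u_j]$, so it is at most $u_0$. ∎

## C Proofs of the results on least squares regression

*Proof of Theorem 5.* First-order optimality of $f_1$ over the convex class gives $P^*(f-f_1)^2\le P^*h_f$. Also $|h_f|\le4$ and $|h_f-h_{f'}|\le4|f-f'|$. So Assumption 2 holds with $\alpha=1$, $v=16\gamma_T^{\rm avg}$ and $b=4\gamma_T^{\max}$.

The contraction inequality gives $\mathfrak R_T(\mathcal H(u))\le8\,\mathfrak R_T(\mathcal D(u))$. For $u\ge u_*$, convexity gives $\mathcal D(u)\subseteq\sqrt{u/u_*}\,\mathcal D(u_*)$. Hence $\mathfrak R_T(\mathcal H(u))\le c_0\sqrt{uu_*}\le c_0u$, and Theorem 4 applies. ∎

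*Proof of Proposition 1.* The upper bound is the computation of Mendelson (2002). An element $\sum_j\vartheta_j\sqrt{\lambda_j}x_j$ of $\mathcal D(u)$ has $\sum_j\vartheta_j^2\le4$ and $\sum_j\lambda_j\vartheta_j^2\le u$. Thus $\sum_j\lambda_j\vartheta_j^2/\min(\lambda_j,u)\le5$. The signed sum in $W_T$, evaluated at the function $x_j$, has second moment $\gamma_T^{\rm avg}/T$. By Cauchy–Schwarz,
$$\mathfrak R_T(\mathcal D(u))^2\le\frac{5\gamma_T^{\rm avg}}T\sum_j\min(\lambda_j,u)\lesssim_\kappa\frac{\gamma_T^{\rm avg}}T\,u^{\kappa/(1+\kappa)}.$$
Solving for $u_*$ gives the first claim.

For the entropy bound, let $c_j=\sqrt{\lambda_j/m}$ for $m<j\le2m$, and let $\Sigma=\sum_jc_j\asymp_\kappa m^{-\kappa/2}$. The $2^m$ functions $f_\tau=\sum_jc_j\tau_jx_j$, with $\tau_j=\pm1$, belong to $\mathcal F$.

Suppose a bracket of width at most $\Sigma/2$ contains $f_\tau$ for all $\tau$ in a nonempty set $S$. Put $F=\max_{\tau\in S}f_\tau$. Each $f_\tau$ has mean zero, so $\mathbb EF\le\Sigma/2$. But $F=\Sigma$ whenever $(x_j)_{m<j\le2m}\in S$. Changing $x_j$ changes $F$ by at most $2c_j$, so the bounded differences inequality gives
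$$2^{-m}|S|\le\exp\Big(-\frac{\Sigma^2}{8\sum_jc_j^2}\Big)\le e^{-c_\kappa m}$$
for some $c_\kappa>0$. At least $e^{c_\kappa m}$ such brackets are therefore needed. Take $m\asymp_\kappa\epsilon^{-2/\kappa}$ with $\Sigma/2\ge\epsilon$. ∎

## D Proof of the results on policy learning

*Proof of Theorem 6(a).* A nonempty bracket $[l,u]$ for $\{0,1\}$-valued functions can be shrunk to $[\mathbf 1\{l>0\},\mathbf 1\{u\ge1\}]$. The $L_1$ width of the new bracket is the square of its $L_2$ width. Multiplying by $y$, and swapping the endpoints where $y<0$, gives brackets for the losses that are no wider.

Write $\bar\gamma=\gamma_T^{\rm avg}$ and $\xi_t(f)=\ell(f,\cdot)$. By (4), $\rho_2(\xi(f))\le\sqrt{\bar\gamma}$ for every $f$. For $\epsilon\le1$,
$$H_2(\sqrt{\bar\gamma}\,\epsilon)\lesssim_{C_0}\epsilon^{-p},\qquad H_1(\epsilon)\lesssim_{C_0}\epsilon^{-p/2}.$$
Let $\epsilon=(\bar\gamma/T)^{2/(2+p)}$. If $\epsilon>1/4$, the claim is trivial, because regret is at most $2$. Otherwise apply Theorem 3 with $r=\sqrt{\bar\gamma}$ and $r^-=\sqrt{\bar\gamma\epsilon}$. Its second and third terms are both
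$$\lesssim_{p,C_0}\sqrt{\bar\gamma/T}\ \epsilon^{(2-p)/4}=\epsilon.$$
Since regret is at most $2\sup_f|M_T(f)|$, the claim follows. ∎

*Proof of Theorem 6(b).* Take $\mathcal X=\mathbb N$, $p_X(i)\propto i^{-1-2/p}$ and $\mathcal A=\{0,1\}$, and let $\mathcal F$ contain all deterministic policies. Fixing the actions at the first $m$ contexts gives $2^m$ brackets of squared width $2\sum_{i>m}p_X(i)\lesssim_pm^{-2/p}$. So the entropy condition holds.

Use the design $g_t(1\mid x)=1/\gamma_t$, which satisfies Assumption 1 because $\gamma_t\ge2$. Let $Y=A\theta_X$, where the $\theta_i$ are drawn in advance as independent fair signs. Put $n=\sum_t1/\gamma_t$.

With probability at least $1-np_X(i)$, context $i$ is never observed with action $1$. On that event $\theta_i$ is still a fair sign given the data, so any rule has expected regret $1/2$ at $i$. Averaged over $\theta$, the expected regret is therefore at least
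$$\frac14\sum_{i:\ np_X(i)\le1/2}p_X(i)\gtrsim_p(1+n)^{-2/(2+p)}.$$
Some fixed $\theta$ attains at least this average. ∎
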